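\documentclass[10pt]{article}
\usepackage[top=2.25cm,bottom=2.5cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bk}{\mathbf{k}}
\DeclareMathOperator*{\argmax}{argmax}

\title{\LARGE Token-Level Normalization Slows BRiTE:\\ Matching Bounds for Bootstrapped Reasoning with a Concave Objective}
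\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
BRiTE is an EM-type algorithm that trains a language model on its own successful reasoning. When its objective is concave, it is known to have error at most $D/T$ after $T$ iterations, where $D$ is the KL divergence from the initial model to the optimal one. That guarantee is proved for a single softmax over whole sequences, whereas language models apply a softmax at each token. We determine what becomes of it for autoregressive models with linear token-level logits. Suppose that the objective is concave, the initial success probability is at least $1/10$, sequences have length $H$, and the optimal model gives each token probability at least $e^{-\Lambda}$. With $\kappa=\sqrt H(\Lambda+2)$, the worst-case number of exact BRiTE iterations needed to reach error $\eps$ is
\[
\min\big\{(D/\eps)^{\Theta(\kappa)},\ \Theta(\kappa^2/\eps)\big\}
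\]
whenever $D\le1$, $\Lambda+2\le cH$ and $e^{-cH}\le\eps\le cD$, for an absolute constant $c>0$. In this range the convergence exponent therefore falls from $1$ to $\Theta(1/\kappa)$. The lower bound uses two parameters, a binary verifier and a strictly concave objective. We also show that replaying unfiltered outputs of the initial model, with a vanishing weight, gives the rate $O(\kappa^2D/T)$.
\end{abstract}

\section{Introduction}

Large language models (LLMs) are often taught to reason by bootstrapping. The model proposes thinking processes, an evaluation signal selects among them, and the model is fine-tuned on the selection \citep{zelikman2022,dong2023,singh2023}. \citet{zhong2025} place such methods in one probabilistic framework. Their algorithm, the Bootstrapping Reinforced Thinking Process (BRiTE), maximizes the log-probability $\cL(\theta)$ of a successful generation. For concave $\cL$, their analysis shows that $T$ updates from the initial model $\PP_{\theta_1}$ give
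\begin{equation}\label{eq:source}
\cL(\theta^*)-\cL(\theta_{T+1})\le\frac{\KL(\PP_{\theta_1}\|\PP_{\theta^*})}{T}.
\end{equation}
The sequence length and the vocabulary do not appear in this bound. It also rewards a warm start: error $\KL(\PP_{\theta_1}\|\PP_{\theta^*})/100$ is always reached within $100$ updates.

The proof of \eqref{eq:source} treats the LLM as one softmax over complete sequences, with a logit that ranges over a linear space. An LLM instead normalizes after every prefix. Even when each token-level logit is linear in $\theta$, the sequence distribution is in general a \emph{curved} exponential family \citep{efron1975}. Each fine-tuning step then weights a prefix by how often the current model visits it, so the algorithm changes its own geometry as it runs. We ask: \emph{if concavity is granted and all updates are exact, how much of \eqref{eq:source} extends to autoregressive models?}

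Let $H$ be the sequence length, let $D$ bound the initial KL divergence, and suppose the optimal model gives every token probability at least $e^{-\Lambda}$. Put $\kappa=\sqrt H(\Lambda+2)$. For linear token-level logits, a concave objective and initial success probability at least $1/10$, we prove three results.

\begin{itemize}[leftmargin=*]
\item We construct a two-parameter model on which BRiTE needs more than $\min\{(D/\eps)^{c\kappa},c\kappa^2/\eps\}$ iterations to reach error $\eps$ (Theorem~\ref{thm:lower}). Here $c>0$ is absolute, $\Lambda=\log V$ for an even vocabulary size $V$, and we require $\Lambda+2\le cH$, $D\le1$ and $e^{-cH}\le\eps\le cD$. With a binary vocabulary, an accuracy for which \eqref{eq:source} would give $O(1)$ iterations can take $e^{\Omega(\sqrt H)}$. Any autoregressive version of \eqref{eq:source} must lose a factor $e^{\Omega(H)}$.

\item We prove that the error of BRiTE is $O(\min\{D\,T^{-1/(4\kappa+1)},\kappa^2/T\})$ (Theorem~\ref{thm:upper}). This bound does not depend on the number of parameters or on the size of the features or iterates. In the range of the lower bound, the two results match up to a constant factor in the exponent of the first term, and up to a constant factor in the second term.

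\item We show that adding unfiltered outputs of the initial model to the fine-tuning data, with weight of order $\kappa^2/t$ at iteration $t$, gives error $O(\kappa^2D/T)$ (Theorem~\ref{thm:replay}). The method does not need to know $D$.
\end{itemize}

In the hard instance, BRiTE learns to enter a long thinking process that the initial and optimal models both rarely use. The verifier does not penalize this. Every later update must then imitate these tokens, which holds the shared parameters nearly fixed. The upper bound shows that, up to constants, no other mechanism is worse.

\subsection{Related Works}

\paragraph{EM as Mirror Descent.}
BRiTE is an instance of the EM algorithm \citep{dempster1977}, which is a proximal method in the KL divergence between posteriors \citep{chretien2000}. For exponential families, \citet{kunstner2021} identify EM with mirror descent and obtain a bound of the form \eqref{eq:source} from relative smoothness \citep{bauschke2017,lu2018}. The closest extension we know is by \citet{fruytier2024}. They treat mixtures of experts as projected mirror descent and obtain a $\KL/T$ rate, assuming a Pythagorean inequality for the projection and an averaged convexity in the natural parameters. We assume concavity in the model's own parameters and no such inequality, and find that the rate changes. General analyses of majorization--minimization give $1/T$ rates whose constants involve a smoothness parameter and the radius of a level set \citep{mairal2013}. They give no bound in terms of the initial KL divergence.

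\paragraph{Lower Bounds.}
\citet{dragomir2022} show that Bregman first-order methods cannot beat the order $D/T$ under relative smoothness, and \citet{aguirre2026} prove an $\Omega(1/T)$ bound for the entropy geometry. These results apply to whole classes of algorithms in a fixed geometry, where mirror descent attains $D/T$. Our lower bound concerns EM itself and shows that it can be far slower than $D/T$. \citet{sharon2026} study a different inefficiency of information-geometric methods, the length of natural gradient paths compared with geodesics.

\paragraph{Post-Training and the Horizon.}
\citet{foster2024} use the Hellinger distance between trajectories to study the role of the horizon in log-loss imitation. \citet{huang2026} study coverage collapse and reference resets in policy optimization. Keeping a model near its initialization, by a KL penalty or by mixing in earlier data, is standard practice \citep{ziegler2019,ouyang2022}, and anchoring an iteration with a vanishing weight goes back to \citet{halpern1967}. Our replay method combines these two ideas; our contribution there is the guarantee.

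\subsection{Notations}

Logarithms are natural unless a base is shown, and $\sigma(\xi)=1/(1+e^{-\xi})$. For distributions on a finite set, $\Hel(P,Q)=\|\sqrt P-\sqrt Q\|_2$ is the Hellinger distance. It does not increase under marginalization and satisfies $\Hel^2(P,Q)\le\min\{2,\KL(P\|Q)\}$. The symbols $O$, $\Omega$ and $\Theta$ hide only absolute constants.

\section{Preliminaries}

This section recalls the framework of \citet{zhong2025}. As in their convergence theorem, the prompt $x$ is fixed.

\paragraph{Autoregressive Generation.}
The model generates a thinking process $z$ followed by a response $y$. Together they form a sequence $\tau=(z,y)=a_{1:H}$ over a vocabulary $\cA$ of size $V\ge2$. A \emph{context} $s$ is a prefix of length $0,\dots,H-1$. A policy $\pi_\theta$ defines $\PP_\theta(\tau)=\prod_{h=1}^H\pi_\theta(a_h\mid a_{1:h-1})$. For a distribution $P$ on sequences, $P(s)$ is the probability that $s$ is a prefix. Summing over all contexts gives $\sum_sP(s)=H$.

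\paragraph{Objective.}
Given sets $\mathscr Z,\mathscr Y,\mathscr O$ of acceptable thinking processes, responses and evaluation signals, let
\[
r(\tau)=\mathbf 1\{z\in\mathscr Z,\ y\in\mathscr Y\}\cdot\PP(o\in\mathscr O\mid x,z,y)\in[0,1].
\]
We call $r$ the verifier and assume it is not identically zero. The success probability, the objective and the posterior are
\[
p(\theta)=\sum_\tau\PP_\theta(\tau)r(\tau),\qquad\cL(\theta)=\log p(\theta),\qquad\QQ_\theta(\tau)=\frac{\PP_\theta(\tau)r(\tau)}{p(\theta)}.
\]
We write $\pi_t,\PP_t,\QQ_t,p_t$ for these objects at an iterate $\theta_t$.

\paragraph{BRiTE.}
The $\psi$-update of BRiTE computes the posterior $\QQ_t$. The $\theta$-update fine-tunes on it:
\begin{equation}\label{eq:brite}
\theta_{t+1}\in\argmax_\theta\ \EE_{\tau\sim\QQ_t}[\log\PP_\theta(\tau)].
\end{equation}
Both updates are exact throughout this paper. As in \citet{zhong2025}, the upper bounds presuppose that the maxima are attained. In the hard instance we prove that they are attained and unique.

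\section{Convergence under Token-Level Normalization}

We now describe the model class and state the lower bound, the matching upper bound and the guarantee with replay.

\subsection{Token-Level Logits}

We move the linearity assumption on the logits from sequences to tokens.

\begin{assumption}\label{ass:logits}
There are features $\phi(s,a)\in\RR^d$ such that, for all $\theta\in\RR^d$,
\[
\pi_\theta(a\mid s)=\exp\big(\langle\theta,\phi(s,a)\rangle-A_s(\theta)\big),\qquad A_s(\theta)=\log\sum_{a\in\cA}\exp\langle\theta,\phi(s,a)\rangle .
\]
\end{assumption}

There are finitely many pairs $(s,a)$ and $d$ is arbitrary. Hence Assumption~\ref{ass:logits} covers token-level logits in any reproducing kernel Hilbert space.

\begin{assumption}\label{ass:concave}
The function $\cL$ is concave and has a maximizer $\theta^*$ with $\pi_{\theta^*}(a\mid s)\ge e^{-\Lambda}$ for all $s$ and $a$.
\end{assumption}

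The last condition constrains only the optimal model. If its logits are at most $B$ in absolute value, one may take $\Lambda=\log V+2B$. We write $\pi^*=\pi_{\theta^*}$, $\PP^*=\PP_{\theta^*}$ and
\[
\Delta_t=\cL(\theta^*)-\cL(\theta_t),\qquad\lambda=\Lambda+2,\qquad\kappa=\lambda\sqrt H .
\]

\subsection{Matching Lower and Upper Bounds}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c\in(0,1/20]$ with the following property. Let $V$ be even, let $\Lambda=\log V$, and suppose that
\[
\Lambda+2\le cH,\qquad D\le1,\qquad e^{-cH}\le\eps\le cD .
\]
Then there are a model with $d=2$, a verifier with values in $\{0,1\}$ and an initialization $\theta_1$ that satisfy Assumptions~\ref{ass:logits} and~\ref{ass:concave}, such that:
\begin{enumerate}[label=(\roman*)]
\item $\cL$ is strictly concave, $p_1\ge1/10$ and $\KL(\PP_1\|\PP^*)\le D$;
\item every logit of the initial model is at most $\lambda\sqrt{D/\eps}$ in absolute value;
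\item the BRiTE iterates are uniquely defined, and
\[
\Delta_t>\eps\qquad\text{for all }\ t\le\min\Big\{(D/\eps)^{c\kappa},\ \frac{c\kappa^2}{\eps}\Big\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The instance is built in Section~\ref{sec:instance} and analyzed in Appendix~\ref{app:lower}.
\end{proof}

Two cases illustrate the theorem. With $D=1$ and $\eps=c$, reaching a fixed accuracy takes $\Omega(H\log^2V)$ iterations. With $V=2$, $\eps=e^{-cH}$ and $D=\eps/c$, it takes $e^{\Omega(\sqrt H)}$ iterations for large $H$, although all initial and optimal logits are $O(1)$. In both cases \eqref{eq:source} would give $O(1)$ iterations. The next theorem shows that neither term of the lower bound can be improved, apart from the constant $c$.

\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{ass:logits} and~\ref{ass:concave} hold and $\KL(\PP_1\|\PP^*)\le D$. For every $T\ge1$, the BRiTE iterates satisfy
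\[
\Delta_{T+2}\le\min\Big\{\frac{2D}{p_1}\,T^{-1/(4\kappa+1)},\ \frac{4\kappa^2}{T}\Big\}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
See Appendix~\ref{app:upper}.
\end{proof}

The proof of \eqref{eq:source} rests on the fact that the KL divergence to the optimum never increases. Here it can increase. We instead bound how fast a Hellinger distance to the optimum can grow per unit of progress in $\cL$: while the error falls by a factor $F$, our bound on this distance grows by a factor of at most $F^{2\kappa}$.

\begin{corollary}\label{cor:sharp}
Consider instances that satisfy Assumptions~\ref{ass:logits} and~\ref{ass:concave} and have $p_1\ge1/10$.
\begin{enumerate}[label=(\roman*)]
\item Fix $H,\Lambda,D,\eps$ with $\log2\le\Lambda\le cH-2$, $D\le1$ and $e^{-cH}\le\eps\le cD$. Among instances with $\KL(\PP_1\|\PP^*)\le D$, the largest value of $\min\{t:\Delta_t\le\eps\}$ is
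\[
\min\big\{(D/\eps)^{\Theta(\kappa)},\ \Theta(\kappa^2/\eps)\big\}.
\]
\item Let $H$ be sufficiently large and $\eta\ge0$. Suppose that $\min_{t\le T}\Delta_t\le C\cdot\KL(\PP_1\|\PP^*)/T^\eta$ for all $T\ge3$ and all instances with $V=2$ and $\Lambda=\log2$. Then $\log C\ge c\eta H/2-\sqrt H$. In particular, $\eta=1$ forces $C=e^{\Omega(H)}$, and $C\le e^{\sqrt H}$ forces $\eta=O(1/\sqrt H)$.
\end{enumerate}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
For (i), Theorem~\ref{thm:upper} gives the upper bound $3+\min\{(20D/\eps)^{4\kappa+1},4\kappa^2/\eps\}$, and $D/\eps\ge20$. For the lower bound, apply Theorem~\ref{thm:lower} with the largest even $V\le e^\Lambda$. Since $V\ge e^\Lambda/2$, replacing $\Lambda$ by $\log V$ reduces $\kappa$ by a factor of at most $2$.

For (ii), take $\eps=e^{-cH}$ and $D=\eps e^{H/\kappa}\le\eps e^{\sqrt H}$. For large $H$, Theorem~\ref{thm:lower} applies and gives $\Delta_t>\eps$ up to $T=\lfloor e^{cH}\rfloor\ge e^{cH/2}$. Hence $C>T^\eta\eps/D\ge e^{c\eta H/2-\sqrt H}$.
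\end{proof}

\subsection{Connections to Existing Algorithms and Guarantees}

\begin{example}[Sequence-Level Normalization]
A single softmax over sequences is the case $H=1$, with whole sequences as tokens. There is one context and its weight never changes, which is why \eqref{eq:source} holds. Theorem~\ref{thm:lower} is therefore consistent with the analysis of \citet{zhong2025}. An autoregressive model does have the sequence-level logit $\log\PP_\theta(\tau)$, but these logits do not in general fill a linear space, even up to additive constants.
\end{example}

\begin{example}[Rejection Sampling EM]
For a binary verifier, $\QQ_t$ is the law of an accepted sample from $\PP_t$. Thus \eqref{eq:brite} is also the population form of rejection sampling fine-tuning and ReST$^{\mathrm{EM}}$ \citep{zelikman2022,singh2023}, and both theorems apply to that form. In the hard instance, at least one sample in ten is accepted at every iteration. The slowdown therefore does not come from the difficulty of the $\psi$-update, and a better posterior sampler would not remove it.
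\end{example}

\subsection{Restoring the Rate: Replay of the Initial Model}

Consider the following change to the $\theta$-update:
\begin{equation}\label{eq:replay}
\theta_{t+1}\in\argmax_\theta\Big\{\EE_{\tau\sim\QQ_t}[\log\PP_\theta(\tau)]+\mu_t\,\EE_{\tau\sim\PP_1}[\log\PP_\theta(\tau)]\Big\}.
\end{equation}
This is supervised fine-tuning on a mixture of the current posterior and unfiltered outputs of the initial model.

\begin{theorem}\label{thm:replay}
Suppose Assumptions~\ref{ass:logits} and~\ref{ass:concave} hold and $\KL(\PP_1\|\PP^*)\le D$. Let $M\ge4\kappa^2/p_1$ and $\mu_t=4M/t$. For every $T\ge2$, the iterates of \eqref{eq:replay} satisfy
\[
\Delta_T\le\frac{12MD}{T}\qquad\text{and}\qquad\KL(\PP_1\|\PP_T)\le3D .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:replay}]
See Appendix~\ref{app:replay}.
\end{proof}

On the class in Corollary~\ref{cor:sharp}(ii), replay with $M=40\kappa^2$ gives a bound $C\cdot\KL(\PP_1\|\PP^*)/T$ with $C=O(H)$. Without replay, $C=e^{\Omega(H)}$ is necessary.

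\section{The Hard Instance}\label{sec:instance}

\subsection{Setup}

Let $V$ be even and $H\ge30$. Fix integers $J,K$ and a real number $\zeta\ge0$, and set
\begin{equation}\label{eq:parameters}
\lambda=\log V+2,\qquad b=\log(V-1),\qquad n=\lfloor H/6\rfloor,\qquad\beta_k=\lambda e^{k/\lambda},\qquad\gamma=\sqrt{2^{-J-14}n\lambda}.
\end{equation}
We require $1\le J,K\le n$ and $\gamma\le1/2$. The parameter is $\theta=(u,v)\in\RR^2$, and $\theta_1=(1,1)$.

\paragraph{Three Kinds of Context.}
A \emph{balanced} context with score $\xi$ gives logit $\xi$ to a fixed half of the vocabulary and logit $0$ to the rest. A \emph{peaked} context with score $\xi$ gives logit $\xi$ to one fixed token and logit $0$ to the rest. The sampled token is a \emph{hit} if it lies in the designated set, and a \emph{miss} otherwise. The hit probability is $\sigma(\xi)$ in a balanced context and $\sigma(\xi-b)$ in a peaked one. An \emph{idle} context has all logits equal to $0$. Every score below is linear in $(u,v)$, with coefficients determined by the prefix, so Assumption~\ref{ass:logits} holds.

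\paragraph{Thinking Process.}
The thinking process has five consecutive blocks.
\begin{enumerate}[leftmargin=*]
\item \emph{Gate.} There are $J$ balanced positions with scores $2^{-j}u$, in the order $j=J,J-1,\dots,1$. After the first miss in this block, all remaining thinking positions are idle. The next four blocks are thus active only when all $J$ tokens are hits.
\item \emph{Meter for $u$.} There are $J+1$ balanced positions with scores $2^{-j}u$, for $j=0,\dots,J$. Let $\bj$ be the smallest index of a miss. If there is none, put $\bj=\infty$ and $2^{-\bj}=0$.
\item \emph{Meter for $v$.} There are $K+1$ peaked positions with scores $\beta_kv$, for $k=0,\dots,K$. Let $\bk$ be the largest index of a miss, or $0$ if there is none.
\item \emph{Brake.} There are $n$ peaked positions with score $\beta_{\bk}v$.
\item \emph{Coupling.} There are $n$ peaked positions with score $\beta_{\bk}v+n^{-1/2}2^{-\bj}u$.
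\end{enumerate}
These blocks use at most $5n+2\le H-3$ positions. We pad with idle positions to length $H-3$.

\paragraph{Response and Verifier.}
The response consists of three balanced positions with scores $\gamma v+\zeta u$, $-\gamma v+\zeta u$ and $-2\zeta u$, whatever the thinking process was. The verifier accepts if all three are hits. Therefore
\[
\cL(u,v)=\log\sigma(\gamma v+\zeta u)+\log\sigma(-\gamma v+\zeta u)+\log\sigma(-2\zeta u).
\]
This function is concave, and strictly concave if $\zeta>0$. The three scores sum to zero, so its gradient vanishes at $\theta^*=(0,0)$. The policy $\pi^*$ is uniform, and Assumption~\ref{ass:concave} holds with $\Lambda=\log V$.

The only purpose of $\zeta$ is strict concavity. \emph{We take $\zeta=0$ until the last step of the proof.} The error is then
\begin{equation}\label{eq:g}
g(v)=2\log\cosh(\gamma v/2),\qquad\text{with}\quad g(v)\ge\frac{\gamma^2v^2}{5}\quad\text{and}\quad0\le g'(v)\le\frac{\gamma^2v}{2}\quad\text{for }v\in[0,1].
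\end{equation}

\subsection{Dynamics}

Let $q(u)=\prod_{j=1}^J\sigma(2^{-j}u)$ be the probability of passing the gate. It is increasing in $u$ and at least $2^{-J}$ for $u\ge0$. The gate is initially almost closed, which makes the initial divergence small.

\begin{lemma}\label{lem:start}
For $1\le u\le2^J$ we have $q(u)\ge2^{-J}u/4$. Moreover, $p_1>1/10$ and $\KL(\PP_1\|\PP^*)<4\cdot2^{-J}H\lambda$.
\end{lemma}

The next lemma says that an open gate slows progress in $v$, and that progress in $v$ opens the gate.

\begin{lemma}\label{lem:step}
There is an absolute constant $c_1\in(0,1]$ with the following property. Suppose $u\ge1$ and $e^{-K/\lambda}\le v\le1$. Let $(u',v')$ be the BRiTE update of $(u,v)$, and put $\delta=\lambda(v-v')/v$. Then:
\begin{enumerate}[label=(\roman*)]
\item $u'\ge u$ and $0<v'<v$;
\item $\delta\le2^{-J}v^2/(8q(u))\le1/8$;
\item if $u\le2^J$, then $u'\ge(1+c_1\sqrt n\,\delta)\,u$.
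\end{enumerate}
\end{lemma}

The factor $\sqrt n$ has an informal explanation. The meters record the current scales of $u$ and $v$ in the prefix, so the instance looks the same at every scale. When $v$ decreases, fine-tuning raises $u$ in order to preserve the coupling tokens. Suppose the coefficient $n^{-1/2}$ were replaced by $\nu$. The pull on $\log u$ would be of order $qn\nu\delta$, and the resistance of order $q(1+n\nu^2)$. Their ratio is largest at $\nu=n^{-1/2}$, where it is of order $\sqrt n\,\delta$.

Iterating Lemma~\ref{lem:step} gives a long plateau.

\begin{lemma}\label{lem:plateau}
Let $m$ be a real number with $4\le m\le K-\lambda-1$. Then
\[
\Delta_t\ge\frac{\gamma^2e^{-2m/\lambda}}{100}\qquad\text{for all }\ t\le N:=\lambda e^{2m/\lambda}\min\big\{2^J,\ 2^{c_1\sqrt n\,m/4}\big\}.
\]
\end{lemma}

Appendix~\ref{app:lower} proves the three lemmas and then chooses $J$, $K$, $m$ and $\zeta$.

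\section{Conclusion}

Under concavity and with linear token-level logits, the worst-case convergence exponent of BRiTE relative to the initial KL divergence is $\Theta(1/\kappa)$, until the bound $O(\kappa^2/T)$ takes over. This holds in the range of Corollary~\ref{cor:sharp}. Replaying the initial model restores the exponent $1$ at the cost of a factor $O(\kappa^2/p_1)$.

These are worst-case results for exact updates on one prompt, and the constant $c$ is very small. In the hard instance, the thinking process is tied to the response only through shared parameters, and we make no claim about how often the effect arises in trained transformers. We have not determined the complexity when $\eps<e^{-cH}$ or $\Lambda+2>cH$. It is also open whether the factor $\kappa^2/p_1$ in Theorem~\ref{thm:replay} can be reduced.

\newpage
\appendix

\section{Proofs for the Lower Bound}\label{app:lower}

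For $1\le u\le2^J$, write $\xi_j=2^{-j}u$ and $i=\lfloor\log_2u\rfloor\in\{0,\dots,J\}$, so that $\xi_i\in[1,2)$. Let $\rho_j=\prod_{l=j+1}^J\sigma(\xi_l)$. For $j\ge1$ this is the probability that gate position $j$ is active, and $\rho_0=q(u)$. We use two numerical facts:
\begin{equation}\label{eq:numerical}
\prod_{l\ge0}\sigma(2^l)\ge1-\sum_{l\ge0}\sigma(-2^l)\ge\frac12,\qquad C_0:=\sup_{u>0}\sum_{j\in\mathbb Z}\big(2^{-j}u+4^{-j}u^2\big)e^{-2^{-j}u}<\infty .
\end{equation}
The second holds because the sum is unchanged when $u$ is doubled and converges uniformly for $u\in[1,2]$.

\subsection{Proof of Lemma~\ref{lem:start}}

\begin{proof}[Proof of Lemma~\ref{lem:start}]
By \eqref{eq:numerical}, the factors $\sigma(\xi_l)$ with $l\le i$ have product at least $1/2$. Each other factor is at least $1/2$. Hence
\begin{equation}\label{eq:partial}
\prod_{l=1}^j\sigma(\xi_l)\ge2^{-1-\max\{j-i,0\}}\qquad(1\le j\le J).
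\end{equation}
Taking $j=J$ gives $q(u)\ge2^{i-J-1}\ge2^{-J}u/4$. For later use, $\rho_j$ equals $q(u)$ divided by the product in \eqref{eq:partial}, and $2^{j-i}<2/\xi_j$. Therefore
\begin{equation}\label{eq:reach}
\rho_j\le4q(u)\,(1+1/\xi_j).
\end{equation}

Since $\gamma\le1/2$, we have $p_1=1/(8\cosh^2(\gamma/2))>1/10$.

Now let $u=1$. The inequality $\sigma(\xi)\le e^{\xi/2}/2$ gives $\rho_j\le2\cdot2^{j-J}$ for $0\le j\le J$. The KL divergence of a token distribution from the uniform one is always at most $\log V$. It is $0$ in an idle context, and at most $\xi^2/8$ in a balanced context with score $\xi$, because $\sigma'\le1/4$. Applying the chain rule to the gate, the later blocks and the response gives
\[
\KL(\PP_1\|\PP^*)\le\sum_{j=1}^J2\cdot2^{j-J}\,\frac{4^{-j}}8+2\cdot2^{-J}H\log V+\frac{\gamma^2}4<4\cdot2^{-J}H\lambda .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}

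We first describe the update, for any $\zeta\ge0$. The response is independent of the thinking process, so the thinking process has the same law under $\QQ_\theta$ as under $\PP_\theta$. An accepted response has log-probability $\cL(\vartheta)$ under the parameter $\vartheta$, up to an additive constant. Hence the update $\theta'$ of $\theta$ minimizes
\begin{equation}\label{eq:prox}
\vartheta\longmapsto-\cL(\vartheta)+\sum_s\PP_\theta(s)\,\KL\big(\pi_\theta(\cdot\mid s)\,\|\,\pi_\vartheta(\cdot\mid s)\big).
\end{equation}
In this subsection, sums over $s$ run over the non-idle thinking contexts. All of them have positive probability. Some have a score that is a nonzero multiple of $u$, and some a nonzero multiple of $v$. Thus \eqref{eq:prox} is smooth and coercive, with a positive definite Hessian. Its minimizer exists and is unique. By the implicit function theorem, it depends continuously on $(\theta,\zeta)$.

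\begin{proof}[Proof of Lemma~\ref{lem:step}]
Write $\theta=(u,v)$, $\theta'=(u',v')$ and $q=q(u)$. The score of a context $s$ is $\langle\varphi_s,\theta\rangle$, where $\varphi_s=(\varphi_s^u,\varphi_s^v)$ has nonnegative entries. Let $b_s=0$ for balanced contexts and $b_s=b$ for peaked ones. The optimality condition for \eqref{eq:prox} is
\[
\sum_s\PP_\theta(s)\big[\sigma(\langle\varphi_s,\theta'\rangle-b_s)-\sigma(\langle\varphi_s,\theta\rangle-b_s)\big]\varphi_s=-\big(0,\ g'(v')\big).
\]
Define
\[
w_s=\int_0^1\sigma'\big(\langle\varphi_s,\theta+\alpha(\theta'-\theta)\rangle-b_s\big)\,\mathrm d\alpha\in(0,1/4],\qquad G=\sum_s\PP_\theta(s)\,w_s\,\varphi_s\varphi_s^\top .
\]
The matrix $G$ is positive definite with nonnegative entries, and the condition reads $G(\theta'-\theta)=-(0,g'(v'))$. Equivalently,
\begin{equation}\label{eq:linear}
u'-u=\frac{G_{uv}}{G_{uu}}(v-v'),\qquad S\,(v-v')=g'(v'),
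\end{equation}
where $S$ is the Schur complement
\begin{equation}\label{eq:schur}
S=G_{vv}-\frac{G_{uv}^2}{G_{uu}}=\min_{\omega\in\RR}\sum_s\PP_\theta(s)\,w_s\,(\omega\varphi_s^u+\varphi_s^v)^2>0 .
\end{equation}

\paragraph{Part (i).}
We have $v=v'+g'(v')/S$, and $g'(v')$ has the sign of $v'$. Since $v>0$, it follows that $0<v'<v$. Then $u'\ge u$ by \eqref{eq:linear}.

\paragraph{Part (ii).}
Let $k=\lceil\lambda\log(1/v)\rceil\in\{0,\dots,K\}$, so that $\lambda\le\beta_kv\le\lambda e^{1/\lambda}$. We have $2\le\lambda-b\le2+\log2$. Also $\lambda(e^{1/\lambda}-1)\le1.25$, since $\lambda\ge2+\log2$. Together with $\lambda e^{l/\lambda}\ge\lambda+l$, these give
\begin{equation}\label{eq:window}
2\le\beta_kv-b\le4,\qquad\beta_{k+l}v-b\ge2+l\quad(l\ge1).
\end{equation}
Conditionally on passing the gate, the event $\bk=k$ therefore has probability at least
\begin{equation}\label{eq:meterv}
\sigma(-4)\Big(1-\sum_{l\ge1}e^{-2-l}\Big)\ge\frac1{64}.
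\end{equation}
In \eqref{eq:schur}, keep only the brake contexts with $\bk=k$. They have $\varphi_s=(0,\beta_k)$, and their probabilities sum to at least $qn/64$. Hence
\[
S\,(v-v')\ge\frac{qn}{64}\,\beta_k\big[\sigma(\beta_kv-b)-\sigma(\beta_kv'-b)\big]\ge\frac{qn}{64}\cdot\frac\lambda v\cdot\frac{\min\{\delta,1\}}{64}.
\]
The last step uses \eqref{eq:window}, the bound $\beta_k(v-v')\ge\delta$, and $\sigma'\ge1/64$ on $[1,4]$. By \eqref{eq:linear} and \eqref{eq:g}, the left side is at most $\gamma^2v/2$. Using the value of $\gamma$ in \eqref{eq:parameters}, we obtain
\[
\min\{\delta,1\}\le\frac{2^{11}\gamma^2v^2}{qn\lambda}=\frac{2^{-J}v^2}{8q}\le\frac18 ,
\]
which proves (ii).

\paragraph{Part (iii).}
If $u'-u\ge\sqrt n\,u$, the claim follows from $c_1\delta\le1$. We may therefore assume $u'\le2\sqrt n\,u$.

We first bound $G_{uu}$ from above. Only the gate, the meter for $u$ and the coupling block contribute. In the first two, the score with index $j$ is at least $\xi_j>0$ along the segment from $\theta$ to $\theta'$, so $w_s\le\sigma'(\xi_j)\le e^{-\xi_j}$. In the coupling block, $w_s\le1/4$, and each finite value $\bj=j$ has conditional probability at most $\sigma(-\xi_j)\le e^{-\xi_j}$. By \eqref{eq:reach} and \eqref{eq:numerical},
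\begin{equation}\label{eq:Guu}
u^2G_{uu}\le\sum_{j=1}^J\rho_j\xi_j^2e^{-\xi_j}+q\sum_{j=0}^J\xi_j^2e^{-\xi_j}+qn\sum_{j=0}^Je^{-\xi_j}\,\frac{\xi_j^2}{4n}\le6C_0\,q .
\end{equation}

To bound $G_{uv}$ from below, keep only the coupling contexts with $\bj=i$ and $\bk=k$. Conditionally on passing the gate, the two meters are independent, and $\bj=i$ has probability at least $\sigma(-2)/2\ge1/20$ by \eqref{eq:numerical}. With \eqref{eq:meterv}, the probabilities of these contexts sum to at least $qn/1280$.

Let $(\tilde u,\tilde v)$ be any point of the segment. Since $\beta_k(v-v')\le e^{1/\lambda}\delta\le1$, we have $\beta_k\tilde v-b\in[1,4]$. We also have $0\le n^{-1/2}2^{-i}\tilde u\le2\xi_i\le4$. Thus $w_s\ge\sigma'(8)$ for these contexts, and
\begin{equation}\label{eq:Guv}
G_{uv}\ge\frac{qn}{1280}\,\sigma'(8)\,n^{-1/2}2^{-i}\beta_k\ge\frac{\sigma'(8)}{1280}\cdot\frac{q\sqrt n\,\lambda}{uv}.
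\end{equation}
Substituting \eqref{eq:Guu} and \eqref{eq:Guv} into \eqref{eq:linear} proves (iii) with $c_1=\min\{1,\sigma'(8)/(7680\,C_0)\}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:plateau}}

\begin{proof}[Proof of Lemma~\ref{lem:plateau}]
Write $\theta_t=(u_t,v_t)$, $\ell_t=\lambda\log(1/v_t)$ and $\delta_t=\lambda(v_t-v_{t+1})/v_t$. We have $\ell_1=0$. As long as $\ell_t\le K$, Lemma~\ref{lem:step} applies, $u_t$ is nondecreasing, and
\begin{equation}\label{eq:increment}
0<\ell_{t+1}-\ell_t=-\lambda\log(1-\delta_t/\lambda)\le2\delta_t\le1 .
\end{equation}
It suffices to show that $\ell_t\le m+\lambda+1$ for all $t\le N$. Indeed, \eqref{eq:g} then gives
\[
\Delta_t\ge\frac{\gamma^2}5e^{-2m/\lambda}e^{-2-2/\lambda}\ge\frac{\gamma^2e^{-2m/\lambda}}{100}.
\]
If $\ell_t<m$ for all $t$, we are done. Otherwise let $t_0$ be the first time with $\ell_{t_0}\ge m$, so that $\ell_{t_0}\le m+1$. Put $U=\min\{2^J,2^{c_1\sqrt n\,m/4}\}$.

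\paragraph{The Gate Opens.}
We claim that $u_{t_0}\ge U$, and may assume $u_{t_0}\le2^J$. For $t<t_0$, Lemmas~\ref{lem:start} and~\ref{lem:step} give
\[
\delta_t\le\frac1{2u_t},\qquad u_{t+1}\ge(1+c_1\sqrt n\,\delta_t)\,u_t .
\]
Call step $t$ large if $c_1\sqrt n\,\delta_t>1$. A large step at least doubles $u$, so the $l$-th large step has $\delta_t\le2^{-l}$. The values $\delta_t$ of all large steps therefore sum to at most $1$. Every other step satisfies $c_1\sqrt n\,\delta_t\le\log_2(u_{t+1}/u_t)$, because $\xi\le\log_2(1+\xi)$ on $[0,1]$. By \eqref{eq:increment},
\[
m\le\ell_{t_0}\le2+\frac{2\log_2u_{t_0}}{c_1\sqrt n}.
\]
Since $m\ge4$, this gives $\log_2u_{t_0}\ge c_1\sqrt n\,m/4$, as claimed.

\paragraph{Progress Stalls.}
Let $t\ge t_0$, and suppose $\ell$ has stayed at most $K$ up to time $t$. Then $q(u_t)\ge q(U)\ge2^{-J}U/4$. By \eqref{eq:increment} and Lemma~\ref{lem:step}(ii),
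\[
\ell_{t+1}-\ell_t\le\frac{v_t^2}{U}\le\frac{e^{-2m/\lambda}}{U}=\frac\lambda N .
\]
By induction, $\ell_t\le m+1+\lambda\le K$ for all $t\le t_0+N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We take $c\le2^{-54}$ sufficiently small. The hypothesis $\lambda\le cH$ implies $H\ge2/c$, so we may assume that
\begin{equation}\label{eq:large}
n\ge H/8,\qquad\lambda+2\le n/4,\qquad c_1\sqrt n\ge16,\qquad H^2e^{cH}\le2^n .
\end{equation}

\paragraph{Choice of Parameters.}
For an integer $J\ge0$, put $\gamma_J^2=2^{-J-14}n\lambda$ and $m_J=\frac\lambda2\log\frac{\gamma_J^2}{128\eps}$. Let $J$ be the smallest nonnegative integer such that
\begin{equation}\label{eq:choice}
4\cdot2^{-J}H\lambda\le D\qquad\text{and}\qquad m_J\le n/2 .
\end{equation}
Set $\gamma=\gamma_J$, $m=m_J$ and $K=\lceil m+\lambda+1\rceil$. Then $K\le n$ and $\gamma^2\le D/4\le1/4$. Since $D\le1$, we have $J\ge1$, so $J-1$ violates one of the conditions in \eqref{eq:choice}. This leaves two cases.
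\begin{enumerate}[label=(\Alph*)]
\item $8\cdot2^{-J}H\lambda>D$. Then $\gamma^2>2^{-20}D$. As $D/\eps\ge2^{54}$, we get $m\ge\frac\lambda2\log(2^{-27}D/\eps)\ge\frac\lambda4\log(D/\eps)$.
\item $m+\frac\lambda2\log2>n/2$. Then $m\ge n/4$.
\end{enumerate}
In both cases $m\ge4$. In particular $\gamma^2\ge128\eps$, which gives $2^J\le n\lambda/\eps\le H^2e^{cH}\le2^n$. Thus $J\le n$, and all requirements of Section~\ref{sec:instance} and Lemma~\ref{lem:plateau} hold.

\paragraph{The Initial Model.}
By Lemma~\ref{lem:start} and \eqref{eq:choice}, we have $p_1>1/10$ and $\KL(\PP_1\|\PP^*)<D$. Every initial logit has absolute value at most
\[
\beta_K+1\le e^2\lambda e^{m/\lambda}+1=\frac{e^2\lambda\gamma}{\sqrt{128\eps}}+1\le\frac\lambda3\sqrt{D/\eps}+1<\lambda\sqrt{D/\eps}.
\]

\paragraph{The Number of Iterations.}
Since $\gamma^2e^{-2m/\lambda}=128\eps$, Lemma~\ref{lem:plateau} gives $\Delta_t>\eps$ for all $t\le N$. The first of the two terms defining $N$ is
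\[
\lambda e^{2m/\lambda}2^J=\frac{n\lambda^2}{2^{21}\eps}\ge\frac{c\kappa^2}{\eps}.
\]
In case (B), \eqref{eq:large} gives $c_1\sqrt n\,m/4\ge n\ge J$, so $N$ equals this term. In case (A), the second term is at least
\[
2^{c_1\sqrt n\,m/4}\ge(D/\eps)^{c_1(\log2)\sqrt n\,\lambda/16}\ge(D/\eps)^{c\kappa}.
\]
In both cases $N\ge\min\{(D/\eps)^{c\kappa},c\kappa^2/\eps\}$.

\paragraph{Strict Concavity.}
So far $\zeta=0$. The bounds just proved on $p_1$, the initial divergence, the initial logits and $\Delta_t$ for $t\le N$ are finitely many strict inequalities. Each quantity is continuous in $\zeta$; for $\Delta_t$ this follows from the discussion after \eqref{eq:prox}. The inequalities therefore persist for a sufficiently small $\zeta>0$, for which $\cL$ is strictly concave.
\end{proof}

\section{Convergence Results}

\subsection{Technical Lemmas}

For a point $\theta_t$, define $\Phi_t(\theta)=\EE_{\tau\sim\QQ_t}[\log(\PP_\theta(\tau)/\PP_t(\tau))]$ and the posterior-weighted divergences
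\begin{align*}
\KL_t(\theta\|\theta')&=\sum_s\QQ_t(s)\,\KL\big(\pi_\theta(\cdot\mid s)\,\|\,\pi_{\theta'}(\cdot\mid s)\big),\\
\Hel_t^2(\theta,\theta')&=\sum_s\QQ_t(s)\,\Hel^2\big(\pi_\theta(\cdot\mid s),\pi_{\theta'}(\cdot\mid s)\big).
\end{align*}
The sums run over all contexts. The function $\Hel_t$ satisfies the triangle inequality, and $\Hel_t^2\le\min\{2H,\KL_t\}$. We put $W_t=\Hel_t^2(\theta_t,\theta^*)$.

The three lemmas below hold for arbitrary points $\theta_t,\theta_{t+1}$. The first is the standard EM decomposition \citep{dempster1977,kunstner2021}, written context by context.

\begin{lemma}\label{lem:identities}
We have $\Phi_t(\theta_t)=0$ and $\nabla\Phi_t(\theta_t)=\nabla\cL(\theta_t)$. For all $\theta$ and $\theta'$,
\begin{align}
\Phi_t(\theta)&=\cL(\theta)-\cL(\theta_t)-\KL(\QQ_t\|\QQ_\theta),\label{eq:em}\\
\Phi_t(\theta')&=\Phi_t(\theta)+\langle\nabla\Phi_t(\theta),\theta'-\theta\rangle-\KL_t(\theta\|\theta').\label{eq:bregman}
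\end{align}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:identities}]
On the support of $r$ we have $\PP_\theta/\PP_t=(\QQ_\theta/\QQ_t)\cdot p(\theta)/p_t$, which gives \eqref{eq:em}. The last term of \eqref{eq:em} has zero gradient at $\theta_t$, where the divergence is minimal, so the two gradients agree there. Finally, $\Phi_t$ is an affine function minus $\sum_s\QQ_t(s)A_s$, and
\[
A_s(\theta')-A_s(\theta)-\langle\nabla A_s(\theta),\theta'-\theta\rangle=\KL\big(\pi_\theta(\cdot\mid s)\,\|\,\pi_{\theta'}(\cdot\mid s)\big).
\]
This gives \eqref{eq:bregman}.
\end{proof}

The second lemma adapts the classical comparison between moments of a log-likelihood ratio and the Hellinger distance \citep[see, e.g.,][]{ghosal2000}.

\begin{lemma}\label{lem:segment}
For every $\alpha\in[0,1]$,
\[
\Phi_t\big((1-\alpha)\theta_t+\alpha\theta^*\big)\ge\alpha\Delta_t-\frac{\alpha^2\lambda^2}2W_t .
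\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:segment}]
Fix a context and omit it from the notation. Let $\omega(a)=\log(\pi^*(a)/\pi_t(a))$, which is at least $-\Lambda$. The policy at $(1-\alpha)\theta_t+\alpha\theta^*$ is $\pi^\alpha\propto\pi_te^{\alpha\omega}$, so
\[
\KL(\pi_t\|\pi^\alpha)=\log\EE_{\pi_t}e^{\alpha\omega}-\alpha\EE_{\pi_t}\omega\le\EE_{\pi_t}\big[e^{\alpha\omega}-1-\alpha\omega\big].
\]
We claim that the integrand is at most $\frac{\alpha^2\lambda^2}2(e^{\omega/2}-1)^2$.

For $\omega\ge0$, the power series bounds it by $\alpha^2(e^\omega-1-\omega)$. Moreover $e^\omega-1-\omega\le2(e^{\omega/2}-1)^2$, because the difference vanishes at $0$ and has derivative $(e^{\omega/2}-1)^2$. The claim follows from $\lambda\ge2$.

For $-\Lambda\le\omega<0$, the integrand is at most $\alpha^2\omega^2/2$. The inequality $1-e^{-\xi}\ge\xi/(1+\xi)$ with $\xi=|\omega|/2$ gives $|\omega|\le(2+|\omega|)(1-e^{\omega/2})\le\lambda(1-e^{\omega/2})$, and the claim follows again.

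Taking expectations gives $\KL(\pi_t\|\pi^\alpha)\le\frac{\alpha^2\lambda^2}2\Hel^2(\pi_t,\pi^*)$. Insert this into \eqref{eq:bregman} with $\theta=\theta_t$, and use $\langle\nabla\cL(\theta_t),\theta^*-\theta_t\rangle\ge\Delta_t$, which holds by concavity.
\end{proof}

The third lemma controls the change of geometry between iterations. It is the source of the factor $\sqrt H$ in the exponent.

\begin{lemma}\label{lem:drift}
For all $\theta$ and $\theta'$,
\[
\Hel_{t+1}(\theta,\theta')\le\Hel_t(\theta,\theta')+\sqrt{2(H-1)\,\KL(\QQ_t\|\QQ_{t+1})}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
The quantity $\Hel_t(\theta,\theta')$ is the Euclidean norm of the vector with entries $\sqrt{\QQ_t(s)}\,\Hel(\pi_\theta(\cdot\mid s),\pi_{\theta'}(\cdot\mid s))$. Replacing $t$ by $t+1$ changes this vector by one whose squared norm is at most
\[
2\sum_s\big(\sqrt{\QQ_{t+1}(s)}-\sqrt{\QQ_t(s)}\big)^2 .
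\]
The empty context contributes $0$ to the sum. For each of the other $H-1$ lengths, the contexts of that length contribute the squared Hellinger distance between marginals of $\QQ_t$ and $\QQ_{t+1}$. This is at most $\KL(\QQ_t\|\QQ_{t+1})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $I_t=\Delta_t-\Delta_{t+1}$ be the improvement at iteration $t$. The point $\theta_{t+1}$ maximizes $\Phi_t$, so \eqref{eq:em} and Lemma~\ref{lem:segment} give
\begin{equation}\label{eq:progress}
I_t\ge\Phi_t(\theta_{t+1})\ge\alpha\Delta_t-\frac{\alpha^2\lambda^2}2W_t\qquad\text{for all }\alpha\in[0,1].
\end{equation}
In particular, $\Delta_t$ is nonincreasing.

\paragraph{The Bound $4\kappa^2/T$.}
Since $W_t\le2H$, we have $\Delta_{t+1}\le(1-\alpha)\Delta_t+\alpha^2\kappa^2$. As in the analysis of the Frank--Wolfe method \citep{jaggi2013}, take $\alpha=2/(t+1)$ to obtain $t(t+1)\Delta_{t+1}\le(t-1)t\Delta_t+4\kappa^2$. Summing gives $\Delta_t\le4\kappa^2/t$ for all $t\ge2$.

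\paragraph{Growth of $W_t$.}
Since $\nabla\Phi_t(\theta_{t+1})=0$, identity \eqref{eq:bregman} gives $\Phi_t(\theta_{t+1})=\Phi_t(\theta)+\KL_t(\theta_{t+1}\|\theta)$ for every $\theta$. Combined with \eqref{eq:em}, this becomes
\begin{equation}\label{eq:threepoint}
I_t=\Phi_t(\theta)+\KL_t(\theta_{t+1}\|\theta)+\KL(\QQ_t\|\QQ_{t+1}).
\end{equation}
By Lemma~\ref{lem:drift} and the triangle inequality,
\begin{align}
\sqrt{W_{t+1}}&\le\sqrt{W_t}+\sqrt{\KL_t(\theta_{t+1}\|\theta_t)}+\sqrt{2(H-1)\KL(\QQ_t\|\QQ_{t+1})}\notag\\
&\le\sqrt{W_t}+\sqrt{2HI_t},\label{eq:growth}
\end{align}
where the second line uses the Cauchy--Schwarz inequality and \eqref{eq:threepoint} with $\theta=\theta_t$.

\paragraph{The First Iteration.}
Put $\bar D=D/p_1$. Since $\QQ_1(s)\le\PP_1(s)/p_1$, the chain rule gives $\KL_1(\theta_1\|\theta^*)\le\bar D$. By \eqref{eq:bregman} and concavity, $\Phi_1(\theta^*)\ge\Delta_1-\bar D$. Then \eqref{eq:threepoint} with $t=1$ and $\theta=\theta^*$ yields
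\[
\Delta_2+\KL_1(\theta_2\|\theta^*)+\KL(\QQ_1\|\QQ_2)\le\bar D .
\]
Applying Lemma~\ref{lem:drift} and the Cauchy--Schwarz inequality once more, we get
\begin{equation}\label{eq:first}
\Delta_2\le\bar D,\qquad\sqrt{W_2}\le\sqrt{\KL_1(\theta_2\|\theta^*)}+\sqrt{2(H-1)\KL(\QQ_1\|\QQ_2)}\le\sqrt{2H\bar D}.
\end{equation}

\paragraph{Solving the Recursion.}
We may assume $\Delta_{T+2}>0$. Define $R_2=\kappa\sqrt{2\bar D}$ and $R_{t+1}=R_t+\kappa\sqrt{2I_t}$. By \eqref{eq:growth} and \eqref{eq:first}, we have $R_t^2\ge\lambda^2W_t$ and $R_t^2\ge\bar D\ge\Delta_t$ for $t\ge2$. For $2\le t\le T+1$ we may thus take $\alpha=\Delta_t/R_t^2$ in \eqref{eq:progress}, which gives
\begin{equation}\label{eq:gain}
I_t\ge\frac{\Delta_t^2}{2R_t^2}.
\end{equation}
It follows that $\sqrt{2I_t}=2I_t/\sqrt{2I_t}\le2I_tR_t/\Delta_t$, and so
\[
\frac{R_{t+1}}{R_t}\le1+\frac{2\kappa I_t}{\Delta_t}\le\exp\Big(\frac{2\kappa I_t}{\Delta_t}\Big)\le\Big(\frac{\Delta_t}{\Delta_{t+1}}\Big)^{2\kappa}.
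\]
Multiplying these inequalities gives $R_t^2\le2\kappa^2\bar D\,(\bar D/\Delta_{T+2})^{4\kappa}$ for $2\le t\le T+1$. Inequality \eqref{eq:gain} also gives $1/\Delta_{t+1}-1/\Delta_t\ge I_t/\Delta_t^2\ge1/(2R_t^2)$. Summing over these $T$ values of $t$,
\[
\frac1{\Delta_{T+2}}\ge\frac{T}{4\kappa^2\bar D}\Big(\frac{\Delta_{T+2}}{\bar D}\Big)^{4\kappa},\qquad\text{that is,}\qquad\Delta_{T+2}\le\bar D\Big(\frac{4\kappa^2}{T}\Big)^{1/(4\kappa+1)}.
\]
Finally, $(4\kappa^2)^{1/(4\kappa+1)}\le(2\kappa)^{1/(2\kappa)}\le e^{1/e}<2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:replay}}\label{app:replay}

\begin{proof}[Proof of Theorem~\ref{thm:replay}]
Let $\Gamma(\theta)=\KL(\PP_1\|\PP_\theta)$ and $\Gamma_t=\Gamma(\theta_t)$. The function $\Gamma$ is convex, because each $\log\PP_\theta(\tau)$ is concave. It satisfies $\Gamma_1=0$ and $\Gamma(\theta^*)\le D$. The update \eqref{eq:replay} maximizes $\Phi_t-\mu_t\Gamma$, so \eqref{eq:em} gives
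\begin{equation}\label{eq:replaystep}
\Delta_t-\Delta_{t+1}-\mu_t\Gamma_{t+1}\ge\Phi_t(\theta)-\mu_t\Gamma(\theta)\qquad\text{for all }\theta .
\end{equation}
Taking $\theta=\theta_t$ and using $\mu_{t+1}\le\mu_t$ shows that $\Delta_t+\mu_t\Gamma_t$ is nonincreasing. Hence $\Delta_t\le\Delta_1$, so $p_t\ge p_1$ and $\QQ_t(s)\le\PP_t(s)/p_1$.

We next bound $W_t$. For a context $s$ and a token $a$,
\[
\sqrt{\PP_t(s)}\big(\sqrt{\pi_t(a\mid s)}-\sqrt{\pi^*(a\mid s)}\big)=\big(\sqrt{\PP_t(sa)}-\sqrt{\PP^*(sa)}\big)+\big(\sqrt{\PP^*(s)}-\sqrt{\PP_t(s)}\big)\sqrt{\pi^*(a\mid s)}.
\]
Let $s$ range over contexts of one length and $a$ over all tokens. Each of the two terms on the right is then a vector of norm at most $\Hel(\PP_t,\PP^*)$. Summing squared norms over the $H$ lengths, and using the triangle inequality through $\PP_1$, we get
\[
W_t\le\frac{4H}{p_1}\Hel^2(\PP_t,\PP^*)\le\frac{8H}{p_1}(\Gamma_t+D).
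\]
Hence $\lambda^2W_t/2\le M(\Gamma_t+D)$.

Now take $\theta=(1-\alpha)\theta_t+\alpha\theta^*$ in \eqref{eq:replaystep}. By Lemma~\ref{lem:segment} and the convexity of $\Gamma$,
\[
\Delta_{t+1}+\mu_t\Gamma_{t+1}\le(1-\alpha)(\Delta_t+\mu_t\Gamma_t)+\alpha\mu_tD+\alpha^2M(\Gamma_t+D).
\]
Set $\alpha=2/(t+1)$, substitute $\mu_t=4M/t$, and multiply by $t(t+1)$:
\begin{align*}
t(t+1)\Delta_{t+1}+4M(t+1)\Gamma_{t+1}&\le(t-1)t\Delta_t+4M(t-1)\Gamma_t+8MD+4M(\Gamma_t+D)\\
&=(t-1)t\Delta_t+4Mt\Gamma_t+12MD .
\end{align*}
The potential $(t-1)t\Delta_t+4Mt\Gamma_t$ vanishes at $t=1$, so it is at most $12MD(T-1)$ at $t=T$. Both of its terms are nonnegative, which gives $\Delta_T\le12MD/T$ and $\Gamma_T\le3D$.
\end{proof}

\end{document}
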